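# Which Layers to Recycle: Near-Minimax Layer Selection for Smooth Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise update recycling saves bandwidth in Federated Learning (FL) by uploading some layers and reusing old updates for the rest. Its existing analysis does not show that this lowers the total communication needed for a given accuracy, or say which layers to upload. We answer both questions for convex losses that are $L$-smooth in the layer-wise max norm, minimized over its unit ball with full participation and nearly exact gradients. Let the model have $B$ layers and $d$ parameters, and let $H=L/\varepsilon$. We give a method that reaches expected error $\varepsilon$ in $O(\min\{H,\sqrt{BH}\})$ rounds. Each client uploads $O(d\sqrt H)$ gradient entries in expectation, plus two scalars per layer and round. The method selects layers by how far the new aggregated gradient is from the recycled one.

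We also prove lower bounds for protocols whose clients upload a common set of gradient layers, when the layers are equal and sufficiently wide and the gradients carry an arbitrarily small error. In this model our upload bound is optimal up to a constant, and our round bound up to a logarithm. Every rule that selects layers from past uploads, weights, or the magnitudes of the clients' gradients needs $\tilde\Omega(d\min\{H,\sqrt{BH}\})$ entries in the worst case, which is the cost of uploading everything. This includes the gradient-to-weight rule of FedLUAR.

## 1 Introduction

Sending model updates to the server is often the dominant cost of FL. Kim, Kang and Lee [1] proposed to reduce it by recycling. In their method, FedLUAR, the server collects only some layers in each round and reuses its previous update for the others. It chooses these layers from the ratio of each layer's past update norm to its weight norm. Their experiments show large savings at nearly the same accuracy.

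The theory behind these savings is incomplete. The analysis in [1] treats recycling as noise and gives convergence to a neighborhood of stationarity. Moreover, cheaper rounds need not give cheaper training. Under Euclidean smoothness, the additional rounds caused by generic compression can cancel the entire saving [2].

In this paper, we determine how much layer selection can save on smooth convex problems. We work in the geometry suggested by the ratio in [1], where a change of the model is measured by the largest relative change of any layer. Suppose that a protocol uses $T$ rounds and uploads layers amounting to $C\le T$ full gradients per client. For equal and sufficiently wide layers, and a small positive gradient error, the best worst-case error is

$$
\frac{L}{C^2}+L\min\Big\{\frac1T,\frac{B}{T^2}\Big\},\tag{1}
$$

up to constants and a logarithm in the second term. If the selection may use only past uploads, weights and client gradient magnitudes, the best error is

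$$
L\min\Big\{\frac1C,\frac{B}{C^2}\Big\},\tag{2}
$$

again up to a logarithm.

These bounds have three consequences. First, recycling can keep the round complexity of full communication while uploading only an $O(1/\min\{\sqrt H,\sqrt B\})$ fraction of the layers. Second, the accelerated rate $L/C^2$ holds in communication for every number of layers, although no such rate is possible in rounds. Third, the saving depends on the information used for selection. Exact client gradient norms give no worst-case saving beyond a logarithm, whereas two random projections per layer give all of it.

We also show that the plain overwrite-and-reuse aggregation of [1] reaches the optimal upload cost up to a logarithm, using more rounds. Finally, we extend the upper bound to the spectral norm when every client loss is convex and smooth.

## 2 Related Work

**Recycling and Lazy Aggregation** -- FedLUAR [1] selects layers from information that the server already holds. LAG [3] lets a client skip a round when its gradient has changed little, and 3PC [4] combines such triggers with compression. Selection by change is therefore an existing idea. Our contribution is to show when it is minimax optimal, and that selection by history or client magnitude is not.

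**Accelerated Compression** -- ADIANA [5] accelerates the compression of gradient differences under Euclidean smoothness. He, Huang and Yuan [2] give nearly tight bounds for linear-span methods with generic unbiased compressors, whose savings come from independence across $m$ clients. For our problem class with equal layers, these guarantees have leading cost $d\sqrt{BH}$ with a common random mask and $d\sqrt{BH/m}$ with independent compressors. We remove the factor $\sqrt B$ in both cases. Known smoothness matrices also allow savings [6], but we assume no such matrices.

**Layer-wise Geometry** -- Norms that take a maximum over layers underlie modular-norm optimization [7] and Scion [8]. Compressed methods in these geometries have been analyzed for non-convex losses [9, 10]. Guzmán and Nemirovski [11] proved that smooth convex minimization over high-dimensional $\ell_\infty$ and spectral balls cannot beat the Frank–Wolfe rate $1/T$ by more than a logarithm. Sidford and Tian [12] accelerate the structured problem of $\ell_\infty$ regression by sampling coordinates according to local curvature. This is the closest precedent for our upper bound, which applies to every smooth convex loss.

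**Techniques** -- Our main iteration follows loopless Katyusha [13, 14], with a Frank–Wolfe bound on the curvature term. Sampling in proportion to magnitudes or singular values comes from [15, 16], and sampling from a difference comes from [17]. Our second method uses an inexact accelerated proximal loop [18]. The lower bounds build on the smoothed maximum of [11] and on hidden random directions as in [19]. We additionally hide the layer that contains each direction, and we make all client gradient norms constant.

## 3 Method

This section describes the geometry, the selection rule, and the resulting guarantees.

### 3.1 Motivation

Write the model as $x=(x_1,\dots,x_B)$, with $x_l\in\mathbb R^{d_l}$ and $d=\sum_l d_l$. Let $|\cdot|$ be the Euclidean norm. Given layer scales $r_l>0$, we measure a change $v$ of the model by $\max_l|v_l|/r_l$. If $r_l$ is the weight norm of layer $l$ in a reference model, this is the largest update-to-weight ratio.

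After shifting and rescaling, the reference model is $0$ and every $r_l$ is $1$. The norm, its dual, and the problem become

$$
\|x\|=\max_l|x_l|,\qquad \|g\|_*=\sum_l|g_l|,\qquad
\min_{x\in X}F(x):=\frac1m\sum_{i=1}^mF_i(x),
$$

where $X=\{x:\|x\|\le1\}$. We write $\mathcal E(x)=F(x)-\min_XF$.

Smoothness in this norm bounds the *sum* of the changes in the layer gradients. Any layer may change quickly, but the layers cannot all change quickly at once. For example, $\log\sum_l\exp\langle v_l,x_l\rangle$ with unit vectors $v_l$ is $1$-smooth, and the layers that carry its curvature vary with $x$. A server that locates the changing layers can recycle the others.

### 3.2 Change-Driven Update Recycling

**Layer Weights** -- To account for unequal layer sizes, define

$$
\omega_l=\frac12\Big(\frac{d_l}{d}+\frac1B\Big),\qquad
|v|_\omega^2=\sum_l\omega_l|v_l|^2,\qquad
|g|_{\omega*}^2=\sum_l\frac{|g_l|^2}{\omega_l}.
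$$

Then $\sum_l\omega_l=1$, $d_l\le2d\omega_l$, and $|v|_\omega^2\le\|v\|^2\le2B|v|_\omega^2$.

**Layer Selection** -- Let $g_i(x)$ be the gradient computed by client $i$, and let $g(x)$ be the average over clients. The server keeps one old aggregate $g(w)$ in a cache. It compares this cache with two random projections of each new layer gradient.

**Algorithm 1: Change-driven aggregation.** Input: a point $x$, the cache $g(w)$, and a budget $p\in(0,1/2]$.

1. Using shared randomness, draw independent standard Gaussian matrices $Z_l\in\mathbb R^{2\times d_l}$. Each client sends $Z_lg_i(x)_l$ for every $l$.
2. The server computes $s_l=|Z_l\delta_l|$, where $\delta=g(x)-g(w)$, and sets $s=\sum_ls_l$.
3. Select layer $l$ independently with probability $p_l=\min\{1,\ p\lceil s_l/(\omega_ls)\rceil\}$. Take $p_l=0$ if $s_l=0$.
4. All clients upload the selected layers of $g_i(x)$.
5. Return $\hat g$, where $\hat g_l=g(w)_l+\delta_l/p_l$ for selected layers and $\hat g_l=g(w)_l$ for the others.

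In the original coordinates, the priority of a layer is an estimate of $r_l|\delta_l|/\omega_l$. Thus the weight scale multiplies the change in the gradient, and large layers are discounted.

**Federated Learning Framework** -- Algorithm 2 places this aggregation in an accelerated loop. Unless stated otherwise, $\nu=8$ and $x_0\in\arg\min_{x\in X}\langle g(0),x\rangle$. This initialization costs one full upload.

**Algorithm 2: FL with change-driven recycling.** Input: $p$, $K$, $\nu$, and $x_0\in X$.

Set $y=w=x_0$ and $z=0$, and cache $g(w)$. For $k=0,\dots,K-1$:

1. Set $\theta=\theta_k=4p/(pk+4)$, $\beta=p-\theta/2$, and $\mu=2\nu L\theta/p^2$.
2. Set $x=\theta z+\beta w+(1-\theta-\beta)y$, and obtain $\hat g$ from Algorithm 1.
3. Set $z^+=\arg\min_{v\in X}\{\langle\hat g,v\rangle+\frac\mu2|v-z|_\omega^2\}$ and $y^+=x+\theta(z^+-z)$.
4. With probability $p$, set $w^+=y$ and refresh the cache in an extra round. Otherwise set $w^+=w$.
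5. Replace $(y,z,w)$ by $(y^+,z^+,w^+)$.

Output $y_K$, the final value of $y$.

Step 3 requires one projection onto a Euclidean ball per layer. The clients keep no state, and the server needs only averages of their messages and $O(d)$ memory.

### 3.3 Theoretical Analysis

We use two assumptions. All proofs are in the Appendix.

**Assumption 1.** *(Convexity and smoothness) Each $F_i$ is differentiable. The average $F$ is convex and satisfies $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|$ on $\mathbb R^d$.*

**Assumption 2.** *(Gradient accuracy) For some $\eta\ge0$, we have $\|g_i(x)-\nabla F_i(x)\|_*\le\eta$ for all $i$ and $x$.*

The individual losses may be non-convex and arbitrarily different from each other. Let $D(w,x)=F(w)-F(x)-\langle\nabla F(x),w-x\rangle$.

**Lemma 1.** *(noise) Under Assumptions 1–2, Algorithm 1 uploads at most $3pd$ gradient entries per client in expectation. With $\nu=8$, its output satisfies*

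$$
\mathbb E\,\hat g=g(x),\qquad
\mathbb E|\hat g-g(x)|_{\omega*}^2\le\frac{\nu}{p}\big(L\,D(w,x)+2\eta^2\big).\tag{3}
$$

**Lemma 2.** *(framework) Let $\|\cdot\|$ be any norm with $|v|_\omega^2\le\|v\|^2\le\Lambda|v|_\omega^2$, and let $X$ be its unit ball. Suppose that Assumptions 1–2 hold in this norm, and run Algorithm 2 with any estimator satisfying (3). Put $\chi=0$ if $\Lambda p^2\le\nu$, and $\chi=1$ otherwise. Then*

$$
\mathbb E\,\mathcal E(y_K)\le\frac{32\,\mathcal E(x_0)+16\nu L}{(pK)^2}+\frac{32\chi L}{K}+8\eta+\frac{pK\eta^2}{L}.
$$

**Theorem 3.** *Under Assumptions 1–2 with $\eta\le L/4$, Algorithm 2 uses at most $2K+2$ rounds. Each client sends at most $(2+4pK)d$ gradient entries in expectation, and $2BK$ projections. The output satisfies*

$$
\mathbb E\,\mathcal E(y_K)\le\frac{160L}{(pK)^2}+\frac{32L}{K}\,\mathbf 1\Big\{p>\frac2{\sqrt B}\Big\}+8\eta+\frac{pK\eta^2}{L}.
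$$

**Remark 1.** Let $H=L/\varepsilon\ge1$, and let $\eta$ be at most a small constant multiple of $\varepsilon$. For $H\le B$, take $K\asymp H$ and $p\asymp H^{-1/2}$. For $H>B$, take $K\asymp\sqrt{BH}$ and $p=1/(2\sqrt B)$. Both choices give error $\varepsilon$ with $O(d\sqrt H)$ uploaded entries.

**Remark 2.** The bound (3) contains no factor $B$. Uniform selection of equal layers has variance of order $B\sum_l|\delta_l|^2/p$, whereas Algorithm 1 has variance at most $2(\sum_l|\delta_l|)^2/p$. The latter quantity is the one that Assumption 1 controls.

### 3.4 Recycling without Reweighting

The aggregation in [1] overwrites the cached layers that are uploaded and leaves the others unchanged. This simpler operation also suffices if more rounds are allowed.

**Algorithm 3: Overwrite and reuse.** Set $y=c=0$. For $k=0,\dots,K-1$, put $\theta=2/(k+2)$ and perform the steps below. To *query* $z$ means to run a round at the point $x=(1-\theta)y+\theta z$. Uploaded layers overwrite the cache $\hat g$. Define

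$$
P(a)=\arg\min_{v\in X}\Big\{\langle a,v\rangle+\tfrac12|v-c|_\omega^2\Big\}.
$$

1. Query $c$, upload all layers, and set $z=P(\hat g/(L\theta))$.
2. For each $\vartheta=2^{-2},2^{-3},\dots,2^{-2-\lceil\log_2K\rceil}$, run a stage of $24B$ rounds. In each round:
   - Query $z$. In the first round of the stage, upload all layers.
   - In later rounds, upload layer $l$ if $|g(x)_l-\hat g_l|>2L\theta\vartheta\omega_l$. Recycle it if $|g(x)_l-\hat g_l|<L\theta\vartheta\omega_l$. Otherwise either choice is allowed.
   - Set $z\leftarrow z+\frac1{8B}\big(P(\hat g/(L\theta))-z\big)$.
3. Query $z$ and upload all layers. Set $y\leftarrow(1-\theta)y+\theta z$ and $c\leftarrow P(\hat g/(L\theta))$.

**Theorem 4.** *Under Assumptions 1–2 with $\eta\le L/(64BK^2)$, the final point $y$ of Algorithm 3 satisfies $\mathcal E(y)\le14L/K^2$. The algorithm uses $O(BK\log 2K)$ rounds, and each client uploads $O(dK\log 2K)$ gradient entries.*

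The test in Step 2 has a slack factor of two. Fresh Gaussian projections with $O(\log(2BK/\alpha))$ rows per layer therefore implement all the tests with probability at least $1-\alpha$.

### 3.5 Extension to the Spectral Norm

Suppose that each layer is a matrix and $\|x\|=\max_l\|x_l\|_{\rm op}$. The dual norm is then the sum of the nuclear norms. We replace Algorithm 1 by letting each client independently sample rank-one components of $g_i(x)-g_i(w)$.

**Theorem 5.** *Suppose that every $F_i$ is convex and $L$-smooth in this norm, that $X$ is its unit ball, and that $\eta=0$. Let $p\le1/2$ and $pK\ge\log_2(2m)$. There is a method that uses $O(K)$ rounds, sends $O(pKd)$ numbers per client in expectation, and has expected error at most*

$$
\frac{160L}{m(pK)^2}+\frac{288L}{K}.
$$

Thus error $\varepsilon$ costs $O(H+\log m)$ rounds and $O(d(\sqrt{H/m}+\log2m))$ numbers per client. Viewing layers as $1\times d_l$ matrices gives the same guarantee for the norm of Section 3.1.

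## 4 Comparative Study

### 4.1 Classes of Selection Rules

We return to the norm of Section 3.1 and take equal layer sizes. In each round of a *layer-selection protocol*, the server chooses a point $x\in X$, reads side information, and chooses a set $U$ of layers. Every client then uploads $g_i(x)_l$ for $l\in U$. Finally, the server outputs a point of $X$.

The server may be randomized and has unlimited memory and computation. The *cost* is the number of gradient entries uploaded per client, divided by $d$. We distinguish two classes.

- A **passive** protocol receives, for free, the exact norms $|g_i(x)_l|$ for all clients and layers. This class contains the selection rule of FedLUAR, all other rules based on history and weights, and rules based on current client magnitudes.
- An **informed** protocol may additionally read $S$ bits in total. These bits may depend arbitrarily on the losses and on the server's random choices.

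Algorithm 2 is informed for a finite $S$, because it uses the projections only through the probabilities $p_l$, which take finitely many values. Algorithm 3 is informed as well.

### 4.2 Lower Bounds

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Fix $B,m\ge2$, $T,C\ge1$, $S\ge0$, and $L,\eta>0$, and let the layer width $d/B$ be sufficiently large. Consider the worst-case expected error over instances satisfying Assumptions 1–2.*

*(a) Every informed protocol with at most $T$ expected rounds has error at least*
$$\frac{c_0L}{\log(2T)}\min\Big\{\frac1T,\frac B{T^2}\Big\}.$$

*(b) Every informed protocol with expected cost at most $C$ has error at least $c_0L/C^2$.*

*(c) Every passive protocol with expected cost at most $C$ has error at least*
$$\frac{c_0L}{\log(2C)}\min\Big\{\frac1C,\frac B{C^2}\Big\}.$$

*Parts (b) and (c) allow any number of rounds. All three parts hold even if every $F_i$ is convex and $L$-smooth.*

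**Corollary 7.** *Let $B,m\ge2$, let $6\le C\le T$ be integers, and let $0<\eta\le L/(4C^2)$. Take $S$, and then $d/B$, sufficiently large. With at most $T$ expected rounds and expected cost at most $C$, the minimax error is (1) for informed protocols and (2) for passive protocols, up to constants and the logarithms in Theorem 6.*

The table states these results for a target error $\varepsilon=L/H$, with $H$ large and $\eta>0$ sufficiently small.

| Selection scheme | Rounds | Entries per client |
|---|---|---|
| Upload every layer | $\tilde\Theta(\min\{H,\sqrt{BH}\})$ | $\tilde\Theta(d\min\{H,\sqrt{BH}\})$ |
| Best passive rule | $\tilde\Theta(\min\{H,\sqrt{BH}\})$ | $\tilde\Theta(d\min\{H,\sqrt{BH}\})$ |
| Any informed rule | $\tilde\Omega(\min\{H,\sqrt{BH}\})$ | $\Omega(d\sqrt H)$ |
| **Algorithm 2** | $O(\min\{H,\sqrt{BH}\})$ | $O(d\sqrt H)$ |

**Remark 3.** The instance for part (b) is also $L$-smooth in the Euclidean norm $|\cdot|_\omega$. For that smaller class, acceleration with full communication already attains $O(L/C^2)$. A worst-case analysis of these protocols based on a single Euclidean smoothness constant therefore cannot show a benefit from layer selection.

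**Potential Limitations** -- Our results concern convex losses, full participation, and accurate gradients. The lower bounds count uploaded gradient layers. They do not cover arbitrary encodings, client-specific layer sets, or updates made of several local steps. Part (c) needs $\eta>0$, and it does not cover rules that know the current layer norms of the *aggregated* gradient. As a worst-case statement, it is consistent with the empirical savings in [1].

## 5 Conclusion

For smooth convex losses in the layer-wise max norm, recycling reduces the upload cost to $O(d\sqrt{L/\varepsilon})$ while keeping the round complexity of full communication. Among layer-selection protocols with wide layers and slightly inexact gradients, this cost is optimal, and passive rules lose a factor $\tilde\Theta(\min\{\sqrt{L/\varepsilon},\sqrt B\})$. Extending this classification to stochastic gradients and local training is a natural next step.

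## A Appendix

Sections A.1–A.3 prove the upper bounds, and Sections A.4–A.5 prove the lower bounds. We use the standard consequence of Assumption 1, valid in every norm [20, Theorem 2.1.5]:

$$
\frac1{2L}\|\nabla F(w)-\nabla F(x)\|_*^2\le D(w,x)\le\frac L2\|w-x\|^2.\tag{4}
$$

Together with Assumption 2, it gives

$$
\|g(x)-g(w)\|_*^2\le4\big(L\,D(w,x)+2\eta^2\big).\tag{5}
$$

In Sections A.1–A.3, $u$ denotes a minimizer of $F$ on $X$.

### A.1 Analysis of Algorithm 2

**Proof of Lemma 1.** If $s=0$, nothing is uploaded. Otherwise $p_l\le ps_l/(\omega_ls)+p$, and $d_l\le2d\omega_l$ gives $\sum_lp_ld_l\le3pd$.

Layers with $\delta_l=0$ are recycled without error, so we omit them below. For the others, $s_l=|\delta_l|\zeta_l$, where the $\zeta_l$ are independent with density $te^{-t^2/2}$ on $(0,\infty)$. Hence $p_l>0$ almost surely, and $\hat g$ is unbiased conditionally on the projections.

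A layer with $p_l=1$ has no variance, and every other layer has $p_l\ge ps_l/(\omega_ls)$. The conditional variance is therefore

$$
\sum_l\frac{|\delta_l|^2}{\omega_l}\Big(\frac1{p_l}-1\Big)
\le\frac1p\sum_l|\delta_l|^2\frac{s}{s_l}
=\frac1p\sum_{l,j}|\delta_l||\delta_j|\frac{\zeta_j}{\zeta_l}.
$$

Since $\mathbb E\zeta_l=\mathbb E\zeta_l^{-1}=\sqrt{\pi/2}$, we have $\mathbb E[\zeta_j/\zeta_l]\le2$ for all $j,l$. The variance is at most $2\|\delta\|_*^2/p$, and (5) gives (3). ∎

**Proof of Lemma 2.** Since $\theta\le p\le1/2$, we have $\beta\ge p/2$ and $\theta+\beta\le1$. Thus $x$ and $y^+=\theta z^++\beta w+(1-\theta-\beta)y$ lie in $X$.

*One iteration.* Condition on $(y,z,w)$. By (4),

$$
F(y^+)\le F(x)+\theta\langle\nabla F(x),u-z\rangle+\theta\langle\nabla F(x),z^+-u\rangle+\frac{L\theta^2}2\|z^+-z\|^2.
$$

The identity $\theta(u-z)=\theta(u-x)+\beta(w-x)+(1-\theta-\beta)(y-x)$ and convexity bound the first two terms by

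$$
\theta F(u)+\beta F(w)-\beta D(w,x)+(1-\theta-\beta)F(y).
$$

For the third term, put $\xi=\hat g-g(x)$. Optimality of $z^+$ gives

$$
\langle\hat g,z^+-u\rangle\le\frac\mu2\big(|z-u|_\omega^2-|z^+-u|_\omega^2-|z^+-z|_\omega^2\big).
$$

We also have $\langle\nabla F(x)-g(x),z^+-u\rangle\le2\eta$ and $\mathbb E\langle\xi,z-u\rangle=0$. Finally,

$$
-\langle\xi,z^+-z\rangle\le\frac1\mu|\xi|_{\omega*}^2+\frac\mu4|z^+-z|_\omega^2.
$$

Combining these bounds and substituting $\mu=2\nu L\theta/p^2$ yields

$$
\begin{aligned}
\mathbb E\,\mathcal E(y^+)\le{}&(1-\theta-\beta)\mathcal E(y)+\beta\mathcal E(w)+\frac{\nu L\theta^2}{p^2}\big(|z-u|_\omega^2-\mathbb E|z^+-u|_\omega^2\big)+2\theta\eta\\
&+\underbrace{\frac\theta\mu\mathbb E|\xi|_{\omega*}^2-\beta D(w,x)}_{T_1}
+\underbrace{\frac{L\theta^2}2\,\mathbb E\Big[\|z^+-z\|^2-\frac\nu{p^2}|z^+-z|_\omega^2\Big]}_{T_2}.
\end{aligned}
$$

*Bounding $T_1$.* By (3), $T_1\le(p/2-\beta)D(w,x)+p\eta^2/L\le p\eta^2/L$.

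*Bounding $T_2$.* If $\Lambda p^2\le\nu$, then $T_2\le0$. In all cases $\|z^+-z\|\le2$. Hence $T_2\le2\chi L\theta^2$.

*Summation.* Let $V_k=\mathbb E[\mathcal E(y_k)+\mathcal E(w_k)]$ and $R_k=\mathbb E|z_k-u|_\omega^2$. Add the identity $\mathbb E\,\mathcal E(w^+)=p\mathcal E(y)+(1-p)\mathcal E(w)$ to the bound above. Since $\beta=p-\theta/2$, both $\mathcal E(y)$ and $\mathcal E(w)$ receive the coefficient $1-\theta/2$. Therefore

$$
\frac{V_{k+1}}{\theta_k^2}\le\frac{1-\theta_k/2}{\theta_k^2}V_k+\frac{\nu L}{p^2}(R_k-R_{k+1})+2\chi L+\frac{2\eta}{\theta_k}+\frac{p\eta^2}{L\theta_k^2}.
$$

For $k\ge1$ and $t=k+4/p$, we have $(1-\theta_k/2)/\theta_k^2=(t^2-2t)/16\le1/\theta_{k-1}^2$, so the inequalities telescope. Using $\theta_0=p$, $V_0=2\mathcal E(x_0)$, $R_0\le1$, and the monotonicity of $\theta_k$, we obtain

$$
V_K\le\theta_{K-1}^2\Big(\frac{2\mathcal E(x_0)+\nu L}{p^2}+2\chi LK\Big)+2\eta K\theta_{K-1}+\frac{pK\eta^2}{L}.
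$$

The lemma follows from $\theta_{K-1}\le4/K$. ∎

**Proof of Theorem 3.** By (4), the choice of $x_0$, and convexity,

$$
F(x_0)\le F(0)+\langle\nabla F(0),u\rangle+2\eta+\frac L2\le F(u)+L.\tag{6}
$$

Apply Lemmas 1 and 2 with $\nu=8$ and $\Lambda=2B$. Initialization takes two full uploads. Each iteration takes at most two rounds and uploads at most $3pd+pd$ entries in expectation. ∎

### A.2 Analysis of Algorithm 3

**Proof of Theorem 4.** Fix an outer iteration and define

$$
\varphi(z)=\frac{F((1-\theta)y+\theta z)}{L\theta^2},\qquad R(v)=\tfrac12|v-c|_\omega^2,\qquad M(a)=\min_{v\in X}\{\langle a,v\rangle+R(v)\}.
$$

The function $\varphi$ is convex and $1$-smooth. We track the nonnegative gap

$$
\Psi(z)=\langle\nabla\varphi(z),z\rangle+R(z)-M(\nabla\varphi(z)).
$$

Layer $l$ of $P(a)$ is the projection of $c_l-a_l/\omega_l$ onto the unit ball. This fact, the strong convexity of $R$, and the optimality of $P(a')$ give, respectively,

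$$
\|P(a)-P(a')\|\le\max_l|a_l-a'_l|/\omega_l,\tag{7}
$$

$$
\langle a,v\rangle+R(v)\ge M(a)+\tfrac12|v-P(a)|_\omega^2\qquad(v\in X),\tag{8}
$$

$$
\langle a,P(a')\rangle+R(P(a'))-M(a)\le\langle a-a',P(a')-P(a)\rangle.\tag{9}
$$

We have $\theta\ge1/K$, $\vartheta\ge1/(8K)$, and $\omega_l\ge1/(2B)$. Hence $\eta/(L\theta)\le\vartheta\omega_l/4$ for every $l$. Writing $\hat a=\hat g/(L\theta)$, the selection rule therefore has two properties.

- After the uploads of a round, $|\hat a_l-\nabla\varphi(z)_l|\le3\vartheta\omega_l$ for every $l$.
- After the first round of a stage, layer $l$ is uploaded only if $\nabla\varphi(z)_l$ has moved by at least $\vartheta\omega_l/2$ since its previous upload.

*One round.* Let $\gamma=1/(8B)$, $a=\nabla\varphi(z)$, $\bar v=P(a)$, $\hat v=P(\hat a)$, and $z^+=z+\gamma(\hat v-z)$. Put $\Delta=\nabla\varphi(z^+)-a$ and $\Gamma=\|\Delta\|_*$.

By (8), $M(a+\Delta)\ge M(a)+\langle\Delta,\bar v\rangle-\frac12|\Delta|_{\omega*}^2$. Since $|\Delta|_{\omega*}^2\le2B\Gamma^2$,

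$$
\Psi(z^+)\le\big[\langle a,z^+\rangle+R(z^+)-M(a)\big]+\langle\Delta,z^+-\bar v\rangle+B\Gamma^2.
$$

The first property and (7) give $\|\hat a-a\|_*\le3\vartheta$ and $\|\hat v-\bar v\|\le3\vartheta$. By the convexity of $R$ and (9), the bracket is at most $(1-\gamma)\Psi(z)+9\gamma\vartheta^2$.

Applying (4) to $\varphi$ in both directions gives $\Gamma^2\le\langle\Delta,z^+-z\rangle$. Since $z^+-\hat v=-\frac{1-\gamma}\gamma(z^+-z)$,

$$
\langle\Delta,z^+-\bar v\rangle\le-\frac{1-\gamma}{\gamma}\Gamma^2+3\vartheta\Gamma.
$$

Now $(1-\gamma)/\gamma-B\ge3/(4\gamma)$ and $3\vartheta\Gamma\le\Gamma^2/(4\gamma)+9\gamma\vartheta^2$. We conclude that

$$
\Psi(z^+)\le(1-\gamma)\Psi(z)+18\gamma\vartheta^2-\frac{\Gamma^2}{2\gamma}.\tag{10}
$$

*One stage.* We claim that every stage starts with $\Psi\le128\vartheta^2$. For the first stage, (9) and Step 1 give $\Psi\le2(2+\eta/(L\theta))\le8$, as required. A stage has $3/\gamma$ rounds, so by (10) it ends with $\Psi\le(128e^{-3}+18)\vartheta^2\le32\vartheta^2$. This proves the claim for the next stage.

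Summing (10) over a stage gives $\sum\Gamma^2\le2\gamma(128+54)\vartheta^2$. By Cauchy–Schwarz, $\sum\Gamma\le34\vartheta$. Suppose that layer $l$ is uploaded $n_l$ times after the first round. The second property gives $\sum_ln_l\vartheta\omega_l/2\le\sum\Gamma$, and so $\sum_ln_ld_l\le136d$. Counting the stages proves the bounds on rounds and uploads.

*Outer loop.* The last stage has $\vartheta\le1/(4K)$, so it ends with $\Psi(z)\le2/K^2$. Let $y^+$ and $c^+$ be the points set in Step 3. By (7), $c^+$ is within $1/(16K)$ of $P(\nabla\varphi(z))$. Using (8), $R(z)\ge0$, and the fact that $X$ has diameter $2$, we get

$$
\begin{aligned}
\langle\nabla\varphi(z),z-u\rangle
&\le\Psi(z)+R(u)-\tfrac12|u-P(\nabla\varphi(z))|_\omega^2\\
&\le\frac3K+\tfrac12\big(|u-c|_\omega^2-|u-c^+|_\omega^2\big).
\end{aligned}
$$

Convexity gives $\mathcal E(y^+)\le(1-\theta)\mathcal E(y)+L\theta^2\langle\nabla\varphi(z),z-u\rangle$. Divide by $\theta^2$ and sum over $k$. The sum telescopes, because $(1-\theta)/\theta^2=k(k+2)/4$ vanishes at $k=0$ and is at most $(k+1)^2/4$. The final error is at most $4L(3+\frac12)/(K+1)^2\le14L/K^2$. ∎

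### A.3 The Spectral Norm

**Proof of Theorem 5.** Let layer $l$ have size $a_l\times b_l$. Put $n=\sum_l\min\{a_l,b_l\}$ and redefine

$$
\omega_l=\frac12\Big(\frac{\max\{a_l,b_l\}}d+\frac1n\Big).
$$

Then $\sum_l\omega_l\min\{a_l,b_l\}=1$, so $|v|_\omega^2\le\|v\|^2\le2n|v|_\omega^2$.

Client $i$ computes the singular value decomposition of each layer of $\delta^i=g_i(x)-g_i(w)$. It keeps a component of layer $l$ with singular value $\sigma>0$ independently with probability

$$
\min\Big\{1,\frac{p\sigma}{\omega_l\|\delta^i\|_*}\Big\},
$$

and divides the component by this probability. The server adds the average of the clients' messages to $g(w)$, which gives an unbiased estimator of $g(x)$.

A component takes $a_l+b_l\le4d\omega_l$ numbers, so each client sends at most $4pd$ numbers in expectation. Its message has variance at most $\|\delta^i\|_*^2/p$ in $|\cdot|_{\omega*}$. Applying (5) to each $F_i$ and using independence gives (3) with $\nu=4/m$.

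By (6), the initial error is at most $L$. Run Algorithm 2 with this estimator $\lceil\log_2m\rceil$ times, for $\lceil8/p\rceil$ iterations each, starting every run at the previous output. By Lemma 2, one run turns expected error $E$ into at most $E/2+L/m+4pL$. The resulting expected error is at most $3L/m+8pL$.

A final run of $K$ iterations then has expected error at most

$$
\frac{160L/m+256pL}{(pK)^2}+\frac{32L}K\le\frac{160L}{m(pK)^2}+\frac{288L}K,
$$

since $pK\ge1$. The condition $pK\ge\log_2(2m)$ bounds the preliminary runs by $O(K)$ rounds and $O(pKd)$ numbers. ∎

### A.4 Hard Instances

For $q\in(1,2]$ and $\tau>0$, define on $\mathbb R^N$

$$
h(b)=\max\Big\{\langle\lambda,b\rangle-\frac\tau q\sum_j\lambda_j^q\ :\ \lambda\ge0,\ \sum_j\lambda_j=1\Big\}.
$$

The maximizer $\lambda(b)$ is unique, so $h$ is convex and differentiable with gradient $\lambda(b)$. Clearly $\max_jb_j-\tau\le h(b)\le\max_jb_j$.

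**Lemma 8.** *(smoothed maximum) If $b_j\le\max_ib_i-\tau$, then $\lambda_j(b)=0$. Moreover,*

$$
\|\lambda(b)-\lambda(b')\|_1\le\frac{N^{q-1}}{(q-1)\tau}\|b-b'\|_\infty.
$$

*For $q=2$, we also have $|\lambda(b)-\lambda(b')|\le|b-b'|/\tau$.*

**Proof.** If $\lambda_j>0$, optimality gives $b_j-\tau\lambda_j^{q-1}\ge b_i-\tau\lambda_i^{q-1}\ge b_i-\tau$ for every $i$. This proves the first claim.

Let $\lambda=\lambda(b)$, $\lambda'=\lambda(b')$, $v=\lambda-\lambda'$, and $\bar\lambda=(\lambda+\lambda')/2$. Adding the two optimality conditions gives

$$
\tau\sum_j\big(\lambda_j^{q-1}-(\lambda_j')^{q-1}\big)v_j\le\langle b-b',v\rangle.
$$

For $q=2$, this is the last claim. In general, restrict the sums to indices with $v_j\ne0$. The convexity of $t^{q-2}$, Cauchy–Schwarz, and the concavity of $t^{2-q}$ show in turn that the sum on the left is at least

$$
(q-1)\sum_jv_j^2\bar\lambda_j^{q-2}\ge\frac{(q-1)\|v\|_1^2}{\sum_j\bar\lambda_j^{2-q}}\ge\frac{(q-1)\|v\|_1^2}{N^{q-1}}.
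$$

Hölder's inequality completes the proof. ∎

**Losses.** Reserve a unit vector $o_l$ in each layer. An instance has $J$ chains of $N\ge3$ links. Link $j$ of chain $a$ has a layer $\ell_{a,j}$ and a unit vector $v_{a,j}$ supported in that layer. Given the layers, the vectors in layer $l$ form a uniformly random orthonormal system orthogonal to $o_l$, independently across layers.

Let $k_0$ be an upper bound on the number of links in a layer, and put $\alpha=k_0^{-1/2}$ and $\tau=\alpha/(6N)$. Define

$$
F(x)=\frac GJ\sum_{a=1}^Jh(b_a(x)),\qquad b_a(x)_j=\langle v_{a,j},x\rangle-\tau j.
$$

We use two families.

- **Scattered instance.** Take $J=1$. Divide the links into consecutive groups of size $\lceil B/2\rceil$, the last possibly smaller. Independently in each group, draw the layers uniformly without replacement. Set $k_0=\lceil2N/B\rceil$, $q=1+1/\ln N$, and $G=L\tau/(e\ln N)$.
- **Parallel instance.** Take $J=B$ and place chain $a$ in layer $a$. Set $k_0=N$, $q=2$, and $G=L\tau$.

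Both satisfy Assumption 1. In the scattered instance, Lemma 8 gives

$$
\|\nabla F(x)-\nabla F(y)\|_*\le G\|\lambda(b_1(x))-\lambda(b_1(y))\|_1\le L\|x-y\|.
$$

In the parallel instance, it gives $|\nabla F(x)_l-\nabla F(y)_l|\le(L/B)|x_l-y_l|$ for each layer.

The point $x^\circ=-\alpha\sum_{a,j}v_{a,j}$ lies in $X$ and has $h(b_a(x^\circ))\le-\alpha$ for every $a$. Say that $x$ *misses* chain $a$ if $|\langle v_{a,N},x\rangle|\le\tau$. In that case $h(b_a(x))\ge-\tau(N+2)\ge-\alpha/2$. For the scattered instance, a point that misses the chain therefore has

$$
\mathcal E(x)\ge\frac{G\alpha}2=\frac{L}{12eN\lceil2N/B\rceil\ln N}\ge\frac{L}{36e\ln N}\min\Big\{\frac1N,\frac B{N^2}\Big\}.\tag{11}
$$

The parallel instance separates over the layers, so the error of a point of $X$ is a sum of nonnegative layer errors. If the point misses at least $B/2$ chains, then

$$
\mathcal E(x)\ge\frac{G\alpha}{4}=\frac{L}{24N^2}.\tag{12}
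$$

**Client Gradients.** Let $\rho=\min\{\tau,\eta/(2LN)\}$. Obtain $\tilde b_a(x)$ from $b_a(x)$ by replacing every inner product of absolute value at most $\rho$ by zero. Set

$$
\tilde g(x)=\frac GJ\sum_{a,j}\lambda_j(\tilde b_a(x))\,v_{a,j}.
$$

Then $\|\tilde g(x)\|_*\le G$. In both families, Lemma 8 gives $\|\tilde g(x)-\nabla F(x)\|_*\le LN\rho\le\eta/2$.

Let $\sigma_1=m-1$, let $\sigma_i=-1$ for $i\ge2$, and let $A=\max\{G,2G^2/\eta\}$. Define

$$
F_i(x)=F(x)+\sigma_iA\sum_l\langle o_l,x\rangle,\qquad
g_i(x)_l=\tilde g(x)_l+\operatorname{sgn}(\sigma_i)\sqrt{\sigma_i^2A^2-|\tilde g(x)_l|^2}\ o_l.
$$

The $F_i$ are convex and $L$-smooth, and their average is $F$. The square roots differ from $|\sigma_i|A$ by at most $\sum_l|\tilde g(x)_l|^2/A\le\eta/2$ in total, so Assumption 2 holds. Finally, $|g_i(x)_l|=|\sigma_i|A$ for all $x$ and $l$. The client gradient norms therefore carry no information about the links.

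### A.5 Proofs of the Lower Bounds

To *cap* a protocol means to stop it and output $0$ just before it would exceed a given budget. Consider any protocol capped so that at most $BN$ layers are uploaded per client.

We compare it with a *simulated run*. The simulation keeps a counter $k_a$ for each chain, initially zero. Links with $j\le k_a$ are *revealed*, and a chain is *finished* when $k_a=N$. In a round with point $x$ and set $U$, the answers are computed as above, except that all inner products with unrevealed links are set to zero. Then each unfinished chain with $\ell_{a,k_a+1}\in U$ increases its counter by one.

In this computation, the entries with $j>k_a$ equal $-\tau j$. By Lemma 8, all weights with $j>k_a+1$ vanish. The remaining weights depend only on links revealed before the round. The vector $v_{a,k_a+1}$ enters an answer only if its layer lies in $U$, in which case it becomes revealed. Hence the answers depend only on links revealed by the end of the round.

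**Lemma 9.** *(simulation) If $d/B$ is sufficiently large, then with probability at least $3/4$ the real and simulated runs coincide, and the output misses every unfinished chain.*

**Proof.** Fix the server's coins, the layers of all links, and a string of $S$ bits to be read as side information. Consider one link $(a,j)$ and condition on all the other link vectors. The points chosen by the simulated run before this link is revealed do not depend on $v_{a,j}$. At most $BN+1$ of them matter, namely the points of rounds with $U\ne\emptyset$ and the output.

The vector $v_{a,j}$ is uniform on the unit sphere of a subspace of dimension at least $d/B-N$. For a uniform unit vector $v$ in dimension $n$ and a fixed $x$ with $|x|\le1$, we have $\Pr(|\langle v,x\rangle|>\rho)\le2e^{-n\rho^2/2}$ [21]. Take a union bound over points, links, and bit strings. The probability that some relevant inner product with an unrevealed link exceeds $\rho$ in absolute value is at most

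$$
2^{S+1}BN(BN+1)\,e^{-(d/B-N)\rho^2/2}.
$$

This is at most $1/4$ for large $d/B$.

Outside this event, the bound holds for every bit string, including the one actually supplied. The real computation then also sets these inner products to zero, so the two runs coincide by induction. Since $\rho\le\tau$, the output misses every unfinished chain. ∎

**Proof of Theorem 6.** It suffices to bound the expected error on the random instances above. In each part, the cap is at least four times the expected budget. By Markov's inequality, it interrupts the real run with probability at most $1/4$.

*(a)* Use the scattered instance with $N=\lceil4T\rceil+1$, and cap the protocol at $N-1$ rounds. At most one link is revealed per round, so the chain remains unfinished. By Lemma 9, the bound (11) holds with probability at least $1/2$.

*(b)* Use the parallel instance with $N=\lceil8C\rceil$, and cap the protocol at $BN/2$ layers. Finishing a chain requires $N$ uploads of its layer, so at least $B/2$ chains remain unfinished. The bound (12) holds with probability at least $1/2$.

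*(c)* Use the scattered instance with $N=\lceil128C\rceil$, and cap the protocol at $BN/32$ layers. In the simulated run, let $Y_j$ be the number of layers uploaded in rounds that begin with the counter equal to $j-1$. Put $Y_j=\infty$ if link $j$ is never revealed.

Condition on the server's coins and on the layers and vectors of the first $j-1$ links. The protocol is passive and the client norms are constant. Hence, while the counter equals $j-1$, the requested sets follow a fixed sequence until one of them contains $\ell_{1,j}$. The event $Y_j\le B/16$ therefore requires $\ell_{1,j}$ to lie in a fixed set of at most $B/16$ layers.

The law of the first $j-1$ vectors depends only on the first $j-1$ layers. Thus $\ell_{1,j}$ is conditionally uniform on the layers not yet used in its group, and there are more than $B/2$ of these. It follows that $\Pr(Y_j\le B/16)\le1/8$.

If the chain is finished, then $\sum_jY_j\le BN/32$, so at least $N/2$ indices satisfy $Y_j\le B/16$. By Markov's inequality, this has probability at most $1/4$. Excluding this event, the interruption by the cap, and the failure event of Lemma 9, the bound (11) holds with probability at least $1/4$. ∎

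**Proof of Corollary 7.** The lower bounds follow from Theorem 6, since the larger of the bounds (a) and (b) is at least half their sum.

For informed protocols, apply Theorem 3 with $K=\lfloor T/2\rfloor-1\ge T/4$. Let $p_0=\min\{1/2,(C-2)/(4K)\}$, so that $C/8\le p_0K\le C$. If $T\le B$, take $p=p_0$. Otherwise take $p=\min\{p_0,2/\sqrt B\}$. Both budgets are respected, and the terms involving $\eta$ total at most $3L/C^2$. The error is $O(L/C^2+L/T)$ in the first case and $O(L/C^2+BL/T^2)$ in the second.

For passive protocols, upload every layer and use $\hat g=g(x)$. No cache is needed, and (3) holds for every $\nu>0$. Apply Lemma 2 and (6) with $p=1/2$ and $K=C-1$. Taking $\nu=1$ gives error $O(L/C)$, and taking $\nu=B/2$ gives $\chi=0$ and error $O(BL/C^2)$. ∎
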